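\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\wowa}{\mathrm{wowa}_{(\pmb{v},\pmb{p})}}
\newcommand{\rk}{\mathrm{rk}_+}

\begin{document}

\title{The size of linear programming models for the WOWA operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted OWA criterion (WOWA) evaluates a solution under $K$ cost scenarios with given probabilities. Its standard linear programming model has $\Theta(K^2)$ inequalities. This paper shows that the smallest possible size is governed by the precision of the probabilities. If they have a $B$-bit common denominator, then there is an exact model of size $O(KB\log K)$. For $B\geq\log K$, the same size suffices for arbitrary probabilities if a relative error of $2^{-B}$ is accepted. A lower bound shows that, in both settings, the worst case size is $K\min\{K,B\}$ up to powers of $\log K$. With no limit on the precision, the worst case size is $\Theta(K^2)$ for every strictly decreasing weight vector. Applications to stochastic dominance constraints and to the completion time polytope are given. The extension complexity of this polytope is nearly linear for polynomially bounded integer processing times, and is $\Theta(K^2)$ for $K$ jobs in the worst case.
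\end{abstract}

\section{Introduction}

A route, an assignment or a set of items must often be chosen before its cost is known. The available information is then commonly summarized by $K$ cost scenarios and their probabilities. A cautious decision maker gives a bad outcome more weight than its probability alone would justify, and the rank-dependent theory of Quiggin~\cite{Q82} describes such behavior. The \emph{weighted OWA} operator (WOWA) of Torra~\cite{T97} is a criterion of this type. It extends the OWA operator of Yager~\cite{Y88} to scenarios that are not equally likely.

To minimize WOWA exactly, one replaces the operator with a linear program and adds the constraints that describe the feasible solutions. The standard linear program is due to Ogryczak and \'Sliwi\'nski~\cite{OS09}. It has a variable and two inequalities for each pair of a scenario and a weight, so its size is quadratic in~$K$. It was applied to discrete optimization by Kasperski and Zieli\'nski~\cite{KZ}, and to two-stage problems by Lim and Park~\cite{LP21}. The tests in~\cite{KZ} led their authors to recommend it only for small~$K$. For OWA, other formulations were studied in~\cite{CG15}, and merging scenarios at some loss of quality was proposed in~\cite{CGKZ}.

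When all scenarios are equally likely, the quadratic size can be avoided. The formulation of the permutahedron found by Goemans~\cite{G15} gives a model of size $O(K\log K)$. It relies on the symmetry of OWA, which unequal probabilities destroy. One can restore the symmetry by repeating scenarios, but the resulting model is exponential in the number of bits of the probabilities. The same obstacle appears elsewhere. The usual formulations of second-order stochastic dominance have a quadratic number of variables~\cite{DR03,L08}. The completion time polytope of single machine scheduling~\cite{Q93} is the analogue of the permutahedron for unequal processing times. Wolsey observed that it has an extended formulation of quadratic size (see~\cite{KP13}). Brugger~\cite{B19} records that no smaller formulation is known, and that combinatorial lower bounds cannot exceed $\Omega(K\log K)$.

In this paper we determine how large a model of WOWA with nonincreasing weights has to be. The results are as follows.
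\begin{enumerate}
\item If the probabilities have a common denominator $N$, then there is an \emph{exact} model of size $O(K\log K\log N)$ (Theorem~\ref{thmexact}). For empirical distributions with polynomially many observations, and for the instances generated in~\cite{KZ}, this is $O(K\log^2K)$.
\item For arbitrary probabilities and nonnegative costs there is a model of size $O(K\log K\log(K/\epsilon))$ with relative error at most $\epsilon$ (Theorem~\ref{thmappr}).
\item The factors $\log N$ and $\log(1/\epsilon)$ are necessary, up to powers of $\log K$, until the size becomes quadratic (Theorem~\ref{thmprec} and Corollary~\ref{cortrade}).
\item For every strictly decreasing weight vector there are probabilities for which the model of~\cite{OS09} is optimal up to a \emph{constant} factor (Theorem~\ref{thmquad}).
\end{enumerate}

The construction combines the relaxed sorting networks of Goemans~\cite{G15} with the package-merge algorithm of Larmore and Hirschberg~\cite{LH90}. The lower bounds start from the factorization argument of Yannakakis~\cite{Y91}. For the sharp bound we pass to a max-plus limit, a device used for extended formulations by Shitov~\cite{S15}. The matrix entries that we examine resemble the augmented indexing problem of communication complexity~\cite{MNSW}.

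Section~\ref{secForm} defines the models and their size. The lower bounds are proved in Section~\ref{secComp}. Section~\ref{secSys} contains the main construction and can be read independently of Section~\ref{secComp}. In Section~\ref{secMIP} we turn it into a mixed integer programming formulation. Section~\ref{secAppl} presents the applications to stochastic dominance and scheduling.

\section{Problem formulation}
\label{secForm}

We write $[K]=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$, and assume that $K\geq2$. Logarithms have base~2 unless stated otherwise. Let $\pmb{p}=(p_1,\dots,p_K)$ be a probability vector, and let $v_1\geq\dots\geq v_K\geq0$ be weights that sum to~1. Put $v_{K+1}=0$ and $v'_j=v_j-v_{j+1}\geq0$. The function $w^*$ is the piecewise linear interpolation of the points $(j/K,\,v_1+\dots+v_j)$, $j=0,\dots,K$. For $\pmb{a}\in\mathbb{R}^K$ with $a_{\sigma(1)}\geq\dots\geq a_{\sigma(K)}$,
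$$\wowa(\pmb{a})=\sum_{j\in[K]}\Big(w^*\Big(\sum_{i\leq j}p_{\sigma(i)}\Big)-w^*\Big(\sum_{i<j}p_{\sigma(i)}\Big)\Big)a_{\sigma(j)}.$$
Given a family $\Phi$ of subsets of a finite set $E$ and cost scenarios $\pmb{c}_1,\dots,\pmb{c}_K\in\mathbb{R}_+^E$, the problem \textsc{Min-Wowa}~$\mathcal{P}$ asks for $X\in\Phi$ minimizing $\wowa(\pmb{a})$, where $a_i=\sum_{e\in X}c_{ie}$.

We will use the operator only through the following representation, given in~\cite{OS09} and in~\cite[Section~5]{KZ}:
\begin{equation}
\label{rep}
\wowa(\pmb{a})=K\sum_{j\in[K]}v'_jL_j(\pmb{a}),\qquad
L_j(\pmb{a})=\min_{b\in\mathbb{R}}\Big\{\frac{j}{K}\,b+\sum_{i\in[K]}p_i(a_i-b)_+\Big\}.
\end{equation}
The minimum is attained at every $b$ such that
\begin{equation}
\label{quant}
\sum_{i:\,a_i>b}p_i\leq\frac{j}{K}\leq\sum_{i:\,a_i\geq b}p_i.
\end{equation}
In particular, $L_K(\pmb{a})=\sum_ip_ia_i$. The largest component of $\pmb{a}$ that satisfies the right-hand inequality in~(\ref{quant}) also satisfies the left-hand one. We call it the $j$th \emph{quantile} of $\pmb{a}$. The quantiles are nonincreasing in~$j$.

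A \emph{linear model} is a linear program
$$g(\pmb{a})=\min_{\pmb{y}}\{\varphi(\pmb{a},\pmb{y}):(\pmb{a},\pmb{y})\in\mathcal{Q}\},$$
where $\varphi$ is affine and the polyhedron $\mathcal{Q}$ is described by linear equations and inequalities with arbitrary real coefficients. Its \emph{size} is the number of inequalities. The model is \emph{exact} on a set of cost vectors if $g=\wowa$ on this set. It is \emph{$\epsilon$-accurate} on the set if $\wowa\leq g\leq(1+\epsilon)\wowa$ there. Any exact model gives a formulation of \textsc{Min-Wowa}~$\mathcal{P}$ with no additional integer variables.

Let $d$ be the number of indices $j<K$ with $v'_j>0$. The standard model introduces a variable for each term $(a_i-b)_+$ in~(\ref{rep}) that belongs to such an index. Its size is $2Kd$, which is $2K(K-1)$ for strictly decreasing weights.

\section{Complexity of linear models}
\label{secComp}

In this section we prove the lower bounds. They hold even for models that are only required to be correct on $[0,1]^K$. We first extract a matrix from an arbitrary model, and then estimate its nonnegative rank. Recall that $\rk(M)$ is the smallest number of nonnegative rank-one matrices whose sum is~$M$.

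\subsection{A matrix associated with a model}

For positive numbers $\pi_1,\dots,\pi_n$ and $q_1,\dots,q_m$ define
$$f(\pmb{a},\pmb{b})=\sum_{l\in[n]}\sum_{j\in[m]}\pi_lq_j(a_l-b_j)_+,\qquad
\mathcal{D}=\{(\pmb{a},\pmb{b})\in[0,1]^{n+m}:b_1\geq\dots\geq b_m\}.$$
The first lemma shows that WOWA contains $f$. The $n$ costs $a_l$ belong to rare scenarios, and the $m$ costs $b_j$ determine the quantiles.

\begin{lem}
\label{lememb}
Let $j_1<\dots<j_m$ be indices in $[K-1]$ with $v'_{j_k}>0$, and let $n\leq K-m$. There are numbers $q_k\geq Kv'_{j_k}$ with $\sum_kq_k\leq K$ that have the following property. For all positive $\pi_1,\dots,\pi_n$ with sum at most $1/(2K)$, there is a probability vector $\pmb{p}$ such that
$$\wowa(\pmb{a},\pmb{b},0,\dots,0)-f(\pmb{a},\pmb{b})$$
is linear on $\mathcal{D}$. Each $p_i$ is an integer combination of $1/(2K),\pi_1,\dots,\pi_n$.
\end{lem}
\begin{proof}
Put $\theta_0=0$, $\theta_m=1$ and $\theta_k=(j_k+1/2)/K$ for $0<k<m$. Let $J_k$ be the set of $j\in[K-1]$ with $\theta_{k-1}<j/K<\theta_k$. These sets partition $[K-1]$, and $j_k\in J_k$. Define $q_k=K\sum_{j\in J_k}v'_j$. Then $q_k\geq Kv'_{j_k}$ and $\sum_kq_k\leq Kv_1\leq K$.

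Let $\bar\pi=\sum_l\pi_l$. Set $p_l=\pi_l$ for $l\in[n]$, $p_{n+k}=\theta_k-\theta_{k-1}$ for $k<m$, and $p_{n+m}=1-\theta_{m-1}-\bar\pi$. Any remaining scenarios get probability~0. Take $(\pmb{a},\pmb{b})\in\mathcal{D}$ and $j\in J_k$. The probability of a cost greater than $b_k$ is at most $\theta_{k-1}+\bar\pi\leq j/K$. The probability of a cost of at least $b_k$ is at least $\min\{\theta_k,1-\bar\pi\}\geq j/K$. By~(\ref{quant}),
$$L_j=\frac{j}{K}\,b_k+\sum_{k'<k}p_{n+k'}(b_{k'}-b_k)+\sum_{l\in[n]}\pi_l(a_l-b_k)_+.$$
Since $L_K$ is linear, the lemma follows from~(\ref{rep}).
\end{proof}

All matrices in this section have rows $(k,x)\in[m]\times\{0,1\}^n$ and columns $\gamma=(i,t,y)\in[n]\times[m]\times\{0,1\}^n$. For such a column and $k\in[m]$, let $\gamma^k$ be the word obtained from $y$ by setting its $i$th bit to 0 if $k\leq t$, and to 1 if $k>t$. We write $u\preceq x$ if the word $u$ is a prefix of $x$, and $u0$, $u1$ for the one-bit extensions of~$u$.

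\begin{lem}
\label{lemmat}
Let $\psi-f$ be affine on $\mathcal{D}$, and let a linear model of size $R$ satisfy $\psi\leq g\leq\psi+\epsilon$ on $\mathcal{D}$. Put $Q=\sum_jq_j$. Then there is a nonnegative matrix $M$ with $\rk(M)\leq R+2n+m+2$ such that:
\begin{enumerate}
\item[(a)] $M((k,x),\gamma)\leq\epsilon+Q\sum_{l\geq j}\pi_l$ if $x$ and $\gamma^k$ agree on the first $j-1$ bits, $j\in[n+1]$;
\item[(b)] $M((k,x),(i,k,y))\geq\pi_iq_k$ if $x_i=1$.
\end{enumerate}
\end{lem}
\begin{proof}
The row $(k,x)$ stands for the point of $\mathcal{D}$ with $\pmb{a}=x$, $b_j=1$ for $j<k$, and $b_j=0$ for $j\geq k$. For a column $\gamma=(i,t,y)$, let $z_{lj}=y_l$ for $l\neq i$. Let $z_{ij}=1$ if $j>t$, and $z_{ij}=0$ otherwise. The affine function
$$\ell_\gamma=(\psi-f)+\sum_{l,j}\pi_lq_jz_{lj}(a_l-b_j)$$
satisfies $\ell_\gamma\leq\psi\leq g$ on $\mathcal{D}$. Define $M((k,x),\gamma)$ as the value of $g-\ell_\gamma$ at the point $(k,x)$.

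Add to the model the $2n+m+1$ inequalities describing $\mathcal{D}$. On the resulting polyhedron $\varphi-\ell_\gamma$ is nonnegative. By the Farkas lemma it equals there a nonnegative combination of the slacks of the inequalities and the constant~1. Evaluating this identity at a fixed optimal solution for each row gives the bound on $\rk(M)$.

At the point $(k,x)$, the difference $\psi-\ell_\gamma$ is the sum of $\pi_lq_j$ over the pairs $(l,j)$ such that
$$x_l=1,\ j\geq k,\ z_{lj}=0\qquad\text{or}\qquad x_l=0,\ j<k,\ z_{lj}=1.$$
There is no such pair with $x_l=\gamma^k_l$, which gives~(a). If $t=k$ and $x_i=1$, then $(i,k)$ is such a pair, which gives~(b).
\end{proof}

Let $e_1>\dots>e_{n+1}>0$ and $C\geq1$. We call a nonnegative matrix $M$ \emph{$(\pmb{e},C)$-graded} if:
\begin{enumerate}
\item[(G1)] $M((k,x),\gamma)\leq Ce_j$ whenever $x$ and $\gamma^k$ agree on the first $j-1$ bits, $j\in[n+1]$;
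\item[(G2)] $M((k,x),(i,k,y))\geq e_i$ whenever $x_i=1$.
\end{enumerate}

\subsection{Bounded precision}

\begin{lem}
\label{lemgeo}
Let $e_j=\Lambda^{-j}$, where $\Lambda>(Cnm)^2$. Every $(\pmb{e},C)$-graded matrix $M$ satisfies $\rk(M)\geq nm/(6\log(2nm))$.
\end{lem}
\begin{proof}
Let $M((k,x),\gamma)=\sum_{r\in[R]}\alpha_r(k,x)\beta_r(\gamma)$ with nonnegative factors. We may assume that $R\leq nm$, so $\rho=CR$ satisfies $\rho^2<\Lambda$. By~(G2), for all $x$, $k$ and $i$ with $x_i=1$ we can choose $r=r(x,i,k)$ with
\begin{equation}
\label{choice}
\alpha_r(k,x)\,\beta_r(i,k,x)\geq e_i/R.
\end{equation}

We first show that, for a fixed $x$, the index $r$ determines $k$. Suppose that $r(x,i,k)=r(x,i',k')$ and $k<k'$. Let $\gamma=(i,k,x)$ and $\gamma'=(i',k',x)$. Then $\gamma^{k'}=x$, and $(\gamma')^k$ agrees with $x$ on the first $i'-1$ bits. Multiplying the two inequalities~(\ref{choice}) and using~(G1), we get
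$$e_ie_{i'}/R^2\leq M((k',x),\gamma)\,M((k,x),\gamma')\leq C^2e_{n+1}e_{i'}.$$
This gives $\Lambda\leq\rho^2$, a contradiction.

Now fix $r$ and $k$, and let $A(u)=\max\{\alpha_r(k,x):u\preceq x\}$. Call a word $u$ of length less than $n$ \emph{marked} if $\rho A(u0)<A(u)$. Suppose that $r(x,i,k)=r$, and let $u$ consist of the first $i-1$ bits of $x$. Since $u0\preceq(i,k,x)^k$, (G1) and~(\ref{choice}) give
$$A(u)\leq\rho\,\alpha_r(k,x),\qquad A(u0)\leq\rho\,\alpha_r(k,x)/\Lambda<\alpha_r(k,x)/\rho.$$
Thus $u$ is marked. Moreover, every marked $w$ with $u\preceq w\preceq x$ is followed in $x$ by the bit~1, because $A(w0)<A(w)/\rho\leq A(u)/\rho\leq\alpha_r(k,x)$.

Consequently, if $r(x,i,k)=r$ for $s$ values of $i$, the smallest being $i_0$, then $x$ has at least $s$ marked prefixes of length at least $i_0-1$, and all are followed by~1. For a uniformly random $x$ and fixed $r,k,i_0$ this has probability at most $2^{-s}$. Take $s=\lceil\log(4n^2m^2)\rceil\leq3\log(2nm)$. The probability that it happens for some $r,k,i_0$ is at most $Rmn2^{-s}\leq1/4$. Hence there is an $x$ with at least $n/2$ ones for which it does not happen. For this $x$, each $r$ is chosen for fewer than $s$ pairs $(i,k)$, and so $nm/2\leq Rs$.
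\end{proof}

\begin{thm}
\label{thmprec}
Let $v'_j\geq K^{-3}$ for all $j<K$, and let $B\geq20\log K$. There is a probability vector with a common denominator of at most $2^B$ for which every model that is $2^{-B}$-accurate on $[0,1]^K$ has size at least
$$\frac{n\lfloor K/2\rfloor}{12\log K}-2K-1,\qquad\text{where }\ n=\min\Big\{\Big\lceil\frac K2\Big\rceil,\ \Big\lfloor\frac{B}{10\log K}\Big\rfloor-1\Big\}.$$
\end{thm}
\begin{proof}
Apply Lemma~\ref{lememb} with $m=\lfloor K/2\rfloor$ and $\pi_l=\Lambda^{-l}$, where $\Lambda=K^{10}$. The probabilities have the common denominator $2K\Lambda^n\leq\Lambda^{n+1}\leq2^B$. Also $q_k\geq K^{-2}$ and $Q\leq K$. Since $\wowa\leq1$ on $[0,1]^K$, Lemma~\ref{lemmat} applies with $\epsilon=\Lambda^{-(n+1)}$, and the bound in~(a) is at most $3K\Lambda^{-j}$. Thus $K^2M$ is graded with $e_j=\Lambda^{-j}$ and $C=3K^3$. As $nm\leq K^2/4$, we have $(Cnm)^2<\Lambda$ and $\log(2nm)\leq2\log K$. The theorem follows from Lemma~\ref{lemgeo} and $2n+m+2\leq2K+1$.
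\end{proof}

The assumption on $\pmb{v}$ holds, for example, for the linear weights $v_j=2(K+1-j)/(K(K+1))$.

\subsection{Unbounded precision}

We now show that the standard model cannot be improved by more than a constant factor. The proof of Lemma~\ref{lemgeo} looks at one word $x$ at a time. For a sharp bound we must let the row and the column vary independently after the $i$th bit, and we need numbers $e_j$ whose logarithms decrease geometrically.

Put $\lambda_j=2^{-j}$. A \emph{test} is a quadruple $(k,u,x,y)$, where $k\in[m]$, $u$ is a word of length $i-1$ for some $i\in[n]$, and $x,y\in\{0,1\}^n$ satisfy $u1\preceq x$ and $u0\preceq y$. It refers to the entry in row $(k,x)$ and column $(i,k,y)$. The tests with the same $k$ and $u$ share the weight $2^{-|u|}$ equally. The total weight of all tests is therefore $nm$.

\begin{lem}
\label{lemterm}
Let $\alpha$ and $\beta$ be functions on the rows and on the columns, with values in $\mathbb{R}\cup\{-\infty\}$. Suppose that
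\begin{equation}
\label{trop}
\alpha(k,x)+\beta(\gamma)\leq\lambda_j\quad\text{whenever $x$ and $\gamma^k$ agree on the first $j-1$ bits, } j\in[n+1].
\end{equation}
Say that a test is \emph{covered} if $\alpha(k,x)+\beta(i,k,y)\geq\lambda_i$. Then the covered tests have total weight at most~$4$.
\end{lem}
\begin{proof}
For a word $u$ of length at most $n$ define
$$A_k(u)=\max\{\alpha(k,x):u\preceq x\},\qquad V_k(u)=A_k(u)-\lambda_{|u|+1},$$
and let $A(u)=\max_kA_k(u)$ and $V(u)=\max_kV_k(u)$. By~(\ref{trop}),
\begin{equation}
\label{vbound}
V_k(u)\leq-\beta(\gamma)\quad\text{whenever }u\preceq\gamma^k.
\end{equation}

\emph{Step 1: critical words.} Call a word $u$ with $|u|<n$ \emph{critical with owner $k$} if $A(u)$ is finite and:
\begin{enumerate}
\item[(C1)] $V(s)\leq V(u)$ for all $s\preceq u$;
\item[(C2)] $A_k(u1)=A(u)$;
\item[(C3)] $V_{k'}(u0)\leq V(u)$ for all $k'\leq k$, and $V_{k'}(u1)\leq V(u)$ for all $k'>k$.
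\end{enumerate}
Let $\xi$ be a bit. If $A_{k'}(u\xi)=A(u)$, then $V_{k'}(u\xi)=V(u)+\lambda_{|u|+2}>V(u)$. So (C3) implies that
\begin{equation}
\label{forced}
\text{if }A_{k'}(u\xi)=A(u),\text{ then $\xi=1$ when $k'\leq k$, and $\xi=0$ when $k'>k$.}
\end{equation}
In particular, the owner is the largest $k$ satisfying~(C2). We denote it by $k(u)$.

For a critical $u$, let $\mu(u)$ be the fraction of the words $x\in\{0,1\}^n$ extending $u1$ for which $\alpha(k(u),x)=A(u)$. Let $\nu(u)$ be the fraction of the words $y\in\{0,1\}^n$ extending $u0$ for which
\begin{equation}
\label{nudef}
V_{k'}(s)\leq V(u)\quad\text{for all }k'\leq k(u)\text{ and }s\preceq y.
\end{equation}
Consider a covered test $(k,u,x,y)$ with column $\gamma=(i,k,y)$. Since $u\preceq\gamma^{k'}$ for all $k'$,
$$-\beta(\gamma)\leq\alpha(k,x)-\lambda_i\leq V_k(u)\leq V(u)\leq-\beta(\gamma),$$
and equality holds throughout. Furthermore, $\gamma^{k'}=y$ for $k'\leq k$, and $u1\preceq\gamma^{k'}$ for $k'>k$. It follows from~(\ref{vbound}) that $u$ is critical with owner $k$, that $x$ is counted in $\mu(u)$, and that $y$ is counted in $\nu(u)$. The weight of the covered tests is thus at most
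\begin{equation}
\label{total}
\sum_{u\text{ critical}}2^{-|u|}\mu(u)\nu(u).
\end{equation}

\emph{Step 2: the order of the owners.} We claim that
\begin{equation}
\label{mono}
\text{if $u$ and $w$ are critical and $u1\preceq w$, then $k(w)\leq k(u)$.}
\end{equation}
Let $i=|u|+1$ and $k'>k(u)$. Using (C3) and (C2) for $u$, the equality $\lambda_i-\lambda_{i+1}=\lambda_{i+1}$, and (C1) for $w$, we obtain
$$A_{k'}(w)\leq A_{k'}(u1)=V_{k'}(u1)+\lambda_{i+1}\leq V(u)+\lambda_{i+1}=V(u1)\leq V(w)<A(w).$$
Hence $k'$ is not the owner of $w$, which proves~(\ref{mono}).

Call a critical word $u$ \emph{repeated} if there is a critical $u'$ with $u'1\preceq u$ and $k(u')=k(u)$. Otherwise call it \emph{new}. We show that each of the two kinds contributes at most 2 to~(\ref{total}).

\emph{Step 3: new words.} Fix $x\in\{0,1\}^n$, and consider the critical words $u$ with $u1\preceq x$ and $\alpha(k(u),x)=A(u)$. For each of them, (\ref{forced}) shows that $k(u)$ is the largest index maximizing $\alpha(\cdot,x)$. So they all have the same owner, and only the shortest can be new. Averaging over $x$ gives $\sum_{u\text{ new}}2^{-|u|-1}\mu(u)\leq1$. Since $\nu(u)\leq1$, the new words contribute at most~2.

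\emph{Step 4: repeated words.} Let $x$ be uniform in $\{0,1\}^n$. Denote by $\Delta(u,x)$ the number of critical prefixes of $x$ that are longer than $u$, and put
$$\eta_\xi(u)=\mathbf{E}\big[2^{-\Delta(u,x)}\mid u\xi\preceq x\big].$$
Suppose that a bit is prescribed at every critical word $w$ with $u\xi\preceq w$. Let $G$ be the event that $x$ continues with the prescribed bit after each such prefix. Conditionally on $u\xi\preceq x$, the function $\mathbf{1}_G2^{\Delta(u,x)}$ is the density of the random word that takes the prescribed bits at critical words and fair bits elsewhere. Its expectation is therefore~1, and the Cauchy--Schwarz inequality gives
\begin{equation}
\label{cs}
\Pr[G\mid u\xi\preceq x]^2\leq\eta_\xi(u).
\end{equation}

Let $u$ be repeated. Take $x$ counted in $\mu(u)$, and a critical $w$ with $u1\preceq w$ and $w\xi\preceq x$. Then
$$A(u)=\alpha(k(u),x)\leq A_{k(u)}(w\xi)\leq A(w)\leq A(u).$$
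By~(\ref{forced}) applied to $w$, the bit $\xi$ is determined by $u$ and $w$. Thus $\mu(u)^2\leq\eta_1(u)$ by~(\ref{cs}).

Next take $y$ counted in $\nu(u)$, and a critical $w$ with $u0\preceq w\preceq y$. Since $u$ is repeated, (\ref{mono}) applied to $u'$ and $w$ gives $k(w)\leq k(u)$. By (C2) and (C1) for $w$, we have $V_{k(w)}(w1)>V(w)\geq V(u)$. So~(\ref{nudef}) forces $y$ to continue with 0 after $w$. Thus $\nu(u)^2\leq\eta_0(u)$ by~(\ref{cs}).

It follows that $\mu(u)\nu(u)\leq(\eta_0(u)+\eta_1(u))/2=\mathbf{E}[2^{-\Delta(u,x)}\mid u\preceq x]$. The repeated words therefore contribute at most
$$\mathbf{E}\sum_{u\preceq x,\ u\text{ critical}}2^{-\Delta(u,x)}\leq1+\frac12+\frac14+\dots=2.\qedhere$$
\end{proof}

\begin{lem}
\label{lemsharp}
Fix $n$, $m$ and $C$, and let $e_j=\Lambda^{\lambda_j}$. If $\Lambda$ is sufficiently large, then every $(\pmb{e},C)$-graded matrix $M$ satisfies $\rk(M)\geq nm/4$.
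\end{lem}
\begin{proof}
Otherwise there are an integer $R<nm/4$ and a sequence $\Lambda\to\infty$ of graded matrices that are sums of $R$ nonnegative products $\alpha_r\beta_r$. Scale the factors so that the maximum of each $\alpha_r$ is~1. Then $\beta_r\leq Ce_1$ by~(G1). Hence $\log_\Lambda\alpha_r$ and $\log_\Lambda\beta_r$ are bounded from above, and along a subsequence they converge entrywise in $\mathbb{R}\cup\{-\infty\}$. By~(G1), each of the $R$ limit pairs satisfies~(\ref{trop}). By~(G2), at the entry of any test the largest of the $R$ products is at least $e_i/R$. So every test is covered by some limit pair. Lemma~\ref{lemterm} now gives $nm\leq4R$, a contradiction.
\end{proof}

\begin{thm}
\label{thmquad}
Let $\pmb{v}$ be any nonincreasing weight vector with $d\geq1$. There is a rational probability vector for which every model that is exact on $[0,1]^K$ has size at least $Kd/16-2K-1$.
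\end{thm}
\begin{proof}
Let $m=\min\{d,\lfloor K/2\rfloor\}\geq d/2$ and $n=K-m\geq K/2$. Take the numbers $q_k$ from Lemma~\ref{lememb}, let $q$ be the smallest of them, and put $C=nQ/q$. Choose $\Lambda$ as in Lemma~\ref{lemsharp} and such that all $e_j$ are integers. Set $\pi_l=\delta e_l$, where $\delta=1/(2K\sum_{l\in[n]}e_l)$, and let $\pmb{p}$ be given by Lemma~\ref{lememb}. For an exact model of size $R$, Lemma~\ref{lemmat} with $\epsilon=0$ yields a matrix $M$ such that $M/(\delta q)$ is $(\pmb{e},C)$-graded. Hence $R+2K+1\geq nm/4\geq Kd/16$.
\end{proof}

Recall that the standard model has size $2Kd$. For strictly decreasing weights the worst case size is thus $\Theta(K^2)$. The probabilities in Theorem~\ref{thmquad} have exponentially many bits. Theorem~\ref{thmprec} shows that $O(K\log K)$ bits already force the size $\Omega(K^2/\log K)$.

\section{A linear system of nearly linear size}
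\label{secSys}

In this section we show how to bound all the $m$ sums $\sum_iN_i(a_i-b_j)_+$, $j\in[m]$, without introducing a variable for each pair $(i,j)$. Here $N_1,\dots,N_n$ are nonnegative integers whose sum is at most $N$, where $N\geq2$. Let $H=\lfloor\log N\rfloor+1$ and $D=2^H>N$.

A \emph{coin} has a \emph{size}, which is a power of two, and a real \emph{rate}. Its value is the product of the two. The initial collection $\mathcal{C}_0$ consists of the following coins:
\begin{itemize}
\item for each $i\in[n]$, coins of rate $a_i$ whose sizes form the binary expansion of $N_i$;
\item for each $j\in[m]$, coins of rate $b_j$ with sizes $1,1,2,4,\dots,2^{H-1}$.
\end{itemize}
The coins of $b_j$ have total size $D$, and every integer from 0 to $D$ is the total size of some of them. For a collection $\mathcal{C}$ and $j\in[m]$, let $G_j(\mathcal{C})$ be the largest value of a subcollection of total size exactly $jD$.

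\begin{lem}
\label{lemcoin}
We have $G_j(\mathcal{C}_0)\geq D(b_1+\dots+b_j)+\sum_{i\in[n]}N_i(a_i-b_j)_+$, with equality if $b_1\geq\dots\geq b_m$.
\end{lem}
\begin{proof}
Take all coins of $b_1,\dots,b_{j-1}$, and all coins of the numbers $a_i>b_j$. The latter have total size less than $D$, so coins of $b_j$ can be added to reach the size $jD$ exactly. The value obtained is the right-hand side. If $\pmb{b}$ is nonincreasing, then the chosen coins have rates of at least $b_j$ and the other coins have rates of at most $b_j$, so the choice is optimal.
\end{proof}

All the target sizes $jD$ are multiples of $D$. This lets us remove the smallest coins in the same way for all $j$, using the packaging step of~\cite{LH90}.

\begin{lem}
\label{lempack}
Let all coins of $\mathcal{C}$ have size at least $2^\ell$, where $\ell<H$, and let the coins of size $2^\ell$ have rates $z_1\geq z_2\geq\cdots$. Replace them with coins of size $2^{\ell+1}$ and rates $(z_1+z_2)/2$, $(z_3+z_4)/2,\dots$, discarding the last one if their number is odd. Then no $G_j$ changes.
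\end{lem}
\begin{proof}
Each subcollection of the new collection corresponds to one of $\mathcal{C}$ with the same size and value. Conversely, a subcollection of $\mathcal{C}$ of size $jD$ contains an even number of coins of size $2^\ell$, since $jD$ and all other sizes are multiples of $2^{\ell+1}$. In an optimal subcollection these may be taken to be the first ones, and they then form complete pairs.
\end{proof}

It remains to express the sorting by linear constraints. A \emph{sorting network} is a fixed sequence of comparators, each replacing two numbers $s,t$ with $\max\{s,t\}$ and $\min\{s,t\}$, that puts every input in nonincreasing order. There are networks for $k$ numbers with $O(k\log k)$ comparators~\cite{AKS}. Following Goemans~\cite{G15}, we \emph{relax} a comparator by allowing any outputs $s',t'$ such that
\begin{equation}
\label{comp}
s'+t'=s+t,\qquad s'\geq s,\qquad s'\geq t.
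\end{equation}

\begin{lem}
\label{lemrelax}
Applying~(\ref{comp}) to the rates of two coins of equal size does not decrease any $G_j$.
\end{lem}
\begin{proof}
A subcollection containing both coins or neither keeps its value. A subcollection containing exactly one of them can use the coin of rate $s'$.
\end{proof}

We define a linear system $\mathcal{S}$ in stages $\ell=0,\dots,H$. At the start of stage $\ell$ we have a collection $\mathcal{C}_\ell$ of coins of size at least $2^\ell$, whose rates are variables.
\begin{enumerate}
\item Pass the rates of the coins of size $2^\ell$ through a sorting network with relaxed comparators.
\item Add the inequalities $z_1\geq z_2\geq\cdots$ for the outputs of this network.
\item If $\ell<H$, form $\mathcal{C}_{\ell+1}$ as in Lemma~\ref{lempack}, defining each new rate by an equation.
\item If $\ell=H$, define $h_j=h_{j-1}+D(z_j-b_j)$ for $j\in[m]$, where $h_0=0$.
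\end{enumerate}
The number and the sizes of the coins at each stage do not depend on the rates, so $\mathcal{S}$ is a fixed system. A subcollection of size $mD$ exists at every stage, so the last stage has at least $m$ outputs.

\begin{thm}
\label{thmsys}
The system $\mathcal{S}$ has $O((n+m)\log(n+m)\log N)$ variables, constraints and nonzero coefficients. Moreover:
\begin{enumerate}
\item[(a)] every solution satisfies $h_j\geq\sum_{i\in[n]}N_i(a_i-b_j)_+$ for all $j\in[m]$;
\item[(b)] for every $\pmb{a}$ and every nonincreasing $\pmb{b}$ there is a solution in which equality holds for all $j$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $k_\ell$ be the number of coins of size $2^\ell$ in $\mathcal{C}_\ell$. Then $k_0\leq n+2m$ and $k_{\ell+1}\leq k_\ell/2+n+m$, so $k_\ell\leq2(n+m)$. Each of the $H+1$ stages thus has $O((n+m)\log(n+m))$ variables and constraints, and each constraint involves at most four variables.

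Consider any solution. By Lemma~\ref{lemrelax}, step~1 does not decrease $G_j$. Because of step~2, Lemma~\ref{lempack} applies in step~3. At the end all coins have size $D$ and are sorted, so $D(z_1+\dots+z_j)\geq G_j(\mathcal{C}_0)$. Together with Lemma~\ref{lemcoin} this gives~(a).

For~(b), let every comparator output the true maximum and minimum. This satisfies all constraints and only permutes the rates, so no $G_j$ ever changes. The equality case of Lemma~\ref{lemcoin} completes the proof.
\end{proof}

As an illustration, take $(N_1,N_2)=(1,2)$, $\pmb{a}=(5,3)$, $m=1$ and $b_1=2$, so that $D=4$. The coins of size 1 have rates $5,2,2$ and produce one coin of rate $3.5$. The coins of size 2 then have rates $3.5,3,2$ and produce one coin of rate $3.25$. Hence $h_1=4(3.25-2)=5$, which equals $1\cdot(5-2)+2\cdot(3-2)$.

\section{Mixed integer programming formulation}
\label{secMIP}

Let $p_i=N_i/N$ for $i\in[K]$, and build $\mathcal{S}$ with $n=m=K$. Consider the linear model
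\begin{equation}
\label{model}
g(\pmb{a})=\min\Big\{\sum_{j\in[K]}v'_j\Big(jb_j+\frac{K}{N}h_j\Big):\ \mathcal{S}\text{ holds}\Big\},
\end{equation}
in which $\pmb{b}$, $\pmb{h}$ and the auxiliary rates are variables.

\begin{thm}
\label{thmexact}
If the probabilities have a common denominator $N\geq2$, then~(\ref{model}) is exact on $\mathbb{R}^K$ and has size $O(K\log K\log N)$. Its constraints do not depend on $\pmb{v}$.
\end{thm}
\begin{proof}
By Theorem~\ref{thmsys}(a) and~(\ref{rep}), every solution satisfies $jb_j+Kh_j/N\geq KL_j(\pmb{a})$ for all $j$. By Theorem~\ref{thmsys}(b), equality can be attained for all $j$ by taking the quantiles of $\pmb{a}$ as $\pmb{b}$. Since $v'_j\geq0$, we get $g=\wowa$.
\end{proof}

If $\chi(\Phi)$ denotes the set of characteristic vectors of $\Phi$, then \textsc{Min-Wowa}~$\mathcal{P}$ is therefore equivalent to
$$
\begin{array}{lll}
\min & \sum_{j\in[K]}v'_j\big(jb_j+\frac{K}{N}h_j\big)\\[2pt]
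& a_i=\sum_{e\in E}c_{ie}x_e & i\in[K]\\[2pt]
& \text{the constraints of }\mathcal{S}\\[2pt]
& \pmb{x}\in\chi(\Phi).
\end{array}
$$
This formulation has the same integer variables as the one in~\cite{KZ}. Its linear relaxation also has the same value, because both models are exact for all cost vectors. The networks of~\cite{AKS} have very large constants. Those of Batcher~\cite{B68} have small constants and give the size $O(K\log^2K\log N)$.

Arbitrary probabilities cannot simply be rounded, since a rare scenario with a huge cost may dominate the objective. We round them down and charge for the remainders linearly.

\begin{thm}
\label{thmappr}
For all $\pmb{v}$, $\pmb{p}$ and $\epsilon\in(0,1)$ there is a model of size $O(K\log K\log(K/\epsilon))$ that is $\epsilon$-accurate on $\mathbb{R}^K_+$.
\end{thm}
\begin{proof}
Let $N=\lceil K^2/\epsilon\rceil$, $N_i=\lfloor Np_i\rfloor$ and $r_i=p_i-N_i/N$. Then $\sum_ir_i\leq\epsilon/K$. Take the system $\mathcal{S}$ for the numbers $N_i$, add the inequalities $b_j\geq0$, and minimize $K\sum_jv'_jT_j$, where
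$$T_j=\frac{j}{K}\,b_j+\frac{h_j}{N}+\sum_{i\in[K]}r_ia_i.$$
For $a_i,b_j\geq0$ we have $(a_i-b_j)_+\leq a_i\leq(a_i-b_j)_++b_j$. The first inequality and Theorem~\ref{thmsys}(a) give $T_j\geq L_j(\pmb{a})$ for every solution. Now let $\pmb{b}$ consist of the quantiles of $\pmb{a}$, which are nonnegative, and use Theorem~\ref{thmsys}(b). The second inequality gives $T_j\leq L_j(\pmb{a})+\epsilon b_j/K$. Finally, $b_j/K\leq L_j(\pmb{a})$, so $T_j\leq(1+\epsilon)L_j(\pmb{a})$.
\end{proof}

Let $S_{\rm ex}(K,B)$ be the size of a smallest exact model, maximized over all nonincreasing $\pmb{v}$ and all $\pmb{p}$ with a common denominator of at most $2^B$. Let $S_{\rm ap}(K,B)$ be the size of a smallest model that is $2^{-B}$-accurate on $\mathbb{R}^K_+$, maximized over all nonincreasing $\pmb{v}$ and all $\pmb{p}$. Theorems~\ref{thmprec}, \ref{thmexact} and~\ref{thmappr}, together with the standard model, give the following result.

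\begin{cor}
\label{cortrade}
There is a constant $c$ such that, for $K\geq c$ and $B\geq c\log^2K$, both $S_{\rm ex}(K,B)$ and $S_{\rm ap}(K,B)$ lie between
$$\Omega\Big(\frac{K}{\log K}\min\Big\{K,\frac{B}{\log K}\Big\}\Big)\qquad\text{and}\qquad O\big(K\min\{K,B\log K\}\big).$$
\end{cor}

\section{Applications}
\label{secAppl}

\subsection{Stochastic dominance constraints}

Let $Y$ be a benchmark cost that takes the values $b_1>\dots>b_m$. The cost vector $\pmb{a}$ \emph{dominates $Y$ in the second order} if $\sum_ip_i(a_i-t)_+\leq\mathbf{E}(Y-t)_+$ for all real $t$. It suffices to impose this for $t=b_1,\dots,b_m$~\cite{DR03}, and the usual formulations do so with $Km$ auxiliary variables. We may instead fix $\pmb{b}$ in $\mathcal{S}$ and add the inequalities $h_j\leq N\,\mathbf{E}(Y-b_j)_+$. Theorem~\ref{thmsys} then yields the following.

\begin{cor}
If $\pmb{p}$ has a common denominator $N\geq2$, then second-order dominance over an arbitrary benchmark with $m$ values has an exact linear formulation of size $O((K+m)\log(K+m)\log N)$.
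\end{cor}

\subsection{The completion time polytope}

Let $p_1,\dots,p_K>0$ now be the processing times of $K$ jobs on one machine. The \emph{completion time polytope} $P(\pmb{p})$ is the convex hull of the vectors of completion times over all job orders without idle time. Its \emph{extension complexity} $\mathrm{xc}(P(\pmb{p}))$ is the smallest number of inequalities in a polyhedron that projects onto it.

The extension complexity of a polytope equals the smallest size of a linear model that represents its support function $\sigma$ on the whole space. Indeed, dualizing the maximization over an extension with $R$ inequalities gives a model with $R$ sign constraints. Conversely, dualizing a model of size $R$ gives $\sigma(\pmb{a})=\max\{\pmb{s}(\pmb{u})^T\pmb{a}+s_0(\pmb{u}):\pmb{u}\in U\}$, where $\pmb{s}$ and $s_0$ are affine and $U$ is a polyhedron with $R$ inequalities. We have $s_0\leq0$ on $U$ because $\sigma(\pmb{0})=0$, and $\pmb{s}(\pmb{u})^T\pmb{a}\leq\sigma(\pmb{a})$ by homogeneity. So $\pmb{s}(U)$ has the support function $\sigma$ and equals the polytope.

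Multiply the $j$th coordinate of $P(\pmb{p})$ by $p_j$. In a linear objective $\pmb{a}$, each pair of jobs $i,j$ then contributes $p_ip_j$ times the coefficient of the later job. Sorting the jobs by their coefficients maximizes all these contributions, so the support function is
\begin{equation}
\label{supp}
\sigma(\pmb{a})=\sum_{j\in[K]}p_j^2a_j+\sum_{i<j}p_ip_j\max\{a_i,a_j\}.
\end{equation}
This gives the known bound $\mathrm{xc}(P(\pmb{p}))\leq K(K-1)$.

\begin{thm}
\begin{enumerate}
\item[(a)] If the processing times are positive integers with sum $N$, then $\mathrm{xc}(P(\pmb{p}))=O(K\log K\log^2N)$.
\item[(b)] For every $K$ there are positive integer processing times with $\mathrm{xc}(P(\pmb{p}))\geq\lfloor K^2/4\rfloor/4-2K-1$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\phi(t)=\sum_ip_i(a_i-t)_+$, and let $I_\ell$ be the set of jobs $j$ for which $2^\ell$ occurs in the binary expansion of $p_j$. By~(\ref{supp}), $\sigma$ differs by a linear function from
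$$\frac12\sum_{j\in[K]}p_j\phi(a_j)=\frac12\sum_\ell2^\ell\sum_{j\in I_\ell}\phi(a_j).$$
For each nonempty $I_\ell$, pass the numbers $a_j$, $j\in I_\ell$, through a relaxed sorting network. Use its outputs as the vector $\pmb{b}$ in a copy of $\mathcal{S}$ with $N_i=p_i$. Since $\phi$ is convex, (\ref{comp}) implies $\phi(s')+\phi(t')\geq\phi(s)+\phi(t)$. By Theorem~\ref{thmsys}(a), the sum of the variables $h_j$ of this copy is at least $\sum_{j\in I_\ell}\phi(a_j)$. By Theorem~\ref{thmsys}(b), exact comparators give equality. There are $O(\log N)$ copies, and the bound follows.

(b) Let $n=\lceil K/2\rceil$, $m=\lfloor K/2\rfloor$ and $C=n(m+1)$. Choose integers $e_j$ as in Lemma~\ref{lemsharp}. Take $n$ short jobs with times $\pi_l=e_l/(e_1+\dots+e_n)$, and $m$ jobs with time~1. A common scaling makes the times integers and does not affect the extension complexity. Write $\pmb{a}$ and $\pmb{b}$ for the coefficients of the two groups. On $\mathcal{D}$, the function~(\ref{supp}) is the sum of a linear function, the function $f$ with all $q_j=1$, and
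$$\sum_{l<l'}\pi_l\pi_{l'}\max\{a_l,a_{l'}\}.$$
We repeat the proof of Lemma~\ref{lemmat}, with one addition to account for the last sum. For a column $\gamma=(i,t,y)$, list first the short jobs $l\neq i$ with $y_l=1$, then $i$, and then the remaining short jobs. In $\ell_\gamma$, replace each $\max\{a_l,a_{l'}\}$ with the coefficient of the job listed earlier. Every word $\gamma^k$ is nonincreasing along this list. So a pair $l,l'$ adds to the entry in row $(k,x)$ only if $x$ differs from $\gamma^k$ at $l$ or at $l'$, and it then adds at most $\pi_l\pi_{l'}$. Since $\sum_l\pi_l=1$, the conclusions of Lemma~\ref{lemmat} hold with $\epsilon=0$ and with $Q$ replaced by $m+1$. Hence $(e_1+\dots+e_n)M$ is $(\pmb{e},C)$-graded. Lemma~\ref{lemsharp} gives $\mathrm{xc}(P(\pmb{p}))+2K+1\geq nm/4$.
\end{proof}

\section{Conclusions}

Unequal scenario probabilities do not by themselves require a quadratic model of WOWA. Up to powers of $\log K$, each bit of precision costs $K$ inequalities in the worst case, until the size $\Theta(K^2)$ of the standard model is reached. Probabilities with few bits therefore admit exact models of nearly linear size, and so do stochastic dominance constraints. For arbitrary probabilities the standard model is optimal up to a constant factor in the worst case, and the same is true of the quadratic formulation of the completion time polytope.

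Several questions remain open. The two bounds in Corollary~\ref{cortrade} differ by a factor of up to $\log^3K$. Our lower bounds use probabilities of very different magnitudes, and we do not know the size of exact models for real probabilities that all lie within a constant factor of each other. The lower bounds concern linear models of the operator, so they do not exclude smaller formulations that use additional integer variables or are tailored to one instance. Finally, we have not tested the new formulation computationally. Its advantage in size appears only for large $K$, and its effect on solver times has yet to be measured.

\begin{thebibliography}{99}
\bibitem{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3 (1983), 1--19.
\bibitem{B68} K. E. Batcher. Sorting networks and their applications. \emph{Proc. AFIPS Spring Joint Computer Conference} (1968), 307--314.
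\bibitem{B19} M. Brugger. Limitations of the hyperplane separation technique for bounding the extension complexity of polytopes. arXiv:1911.01541.
\bibitem{CG15} A. Chassein, M. Goerigk. Alternative formulations for the ordered weighted averaging objective. \emph{Information Processing Letters} 115 (2015), 604--608.
\bibitem{CGKZ} A. Chassein, M. Goerigk, A. Kasperski, P. Zieli\'nski. Approximating multiobjective combinatorial optimization problems with the OWA criterion. arXiv:1804.03594.
\bibitem{DR03} D. Dentcheva, A. Ruszczy\'nski. Optimization with stochastic dominance constraints. \emph{SIAM Journal on Optimization} 14 (2003), 548--566.
\bibitem{G15} M. X. Goemans. Smallest compact formulation for the permutahedron. \emph{Mathematical Programming} 153 (2015), 5--11.
\bibitem{KP13} V. Kaibel, K. Pashkovich. Constructing extended formulations from reflection relations. In \emph{Facets of Combinatorial Optimization}, Springer (2013), 77--100.
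\bibitem{KZ} A. Kasperski, P. Zieli\'nski. Using the WOWA operator in robust discrete optimization problems. arXiv:1504.07863.
\bibitem{LH90} L. L. Larmore, D. S. Hirschberg. A fast algorithm for optimal length-limited Huffman codes. \emph{Journal of the ACM} 37 (1990), 464--473.
\bibitem{LP21} J. Lim, S. Park. Using the WOWA criterion for two-stage decision making problems. arXiv:2104.07239.
\bibitem{L08} J. Luedtke. New formulations for optimization under stochastic dominance constraints. \emph{SIAM Journal on Optimization} 19 (2008), 1433--1450.
\bibitem{MNSW} P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences} 57 (1998), 37--49.
\bibitem{OS09} W. Ogryczak, T. \'Sliwi\'nski. On efficient WOWA optimization for decision support under risk. \emph{International Journal of Approximate Reasoning} 50 (2009), 915--928.
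\bibitem{Q93} M. Queyranne. Structure of a simple scheduling polyhedron. \emph{Mathematical Programming} 58 (1993), 263--285.
\bibitem{Q82} J. Quiggin. A theory of anticipated utility. \emph{Journal of Economic Behavior and Organization} 3 (1982), 323--343.
\bibitem{S15} Y. Shitov. Tropical lower bounds for extended formulations. \emph{Mathematical Programming} 153 (2015), 67--74.
\bibitem{T97} V. Torra. The weighted OWA operator. \emph{International Journal of Intelligent Systems} 12 (1997), 153--166.
\bibitem{Y88} R. R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. \emph{IEEE Transactions on Systems, Man and Cybernetics} 18 (1988), 183--190.
\bibitem{Y91} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43 (1991), 441--466.
\end{thebibliography}

\end{document}
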